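# HOW MUCH MUST AN EFFICIENT RESPONSE-ADAPTIVE DESIGN REMEMBER?

Claude

*Autonomous unpublished manuscript*

The drop-the-loser rule forgets its past and still attains the Cramér–Rao lower bound on the allocation variance, but it has only one target. The efficient randomized-adaptive design attains the bound for every smooth target, but it stores the sufficient statistics of the whole trial. We determine the cost of forgetting for two treatments, exponential family responses and a smooth target. A design has memory at most $m$ if its state carries, on average, no more Fisher information than $m$ patients. We prove that, after averaging over the parameter with a smooth weight, its normalized mean squared allocation error exceeds the Cramér–Rao bound by at least $\kappa^2/(4m+c_0)-O(1/n)$. Here $n$ is the trial size, $\kappa$ is an explicit curvature of the target, and the constant $c_0$ is zero for binary responses. A fully randomized design attains the leading term $\kappa^2/(4m)$ on compact parameter sets, as first $n$ and then $m$ tends to infinity. For binary responses we also classify the targets of efficient time-homogeneous designs with countably many states and locally bounded second moments of the return time. They form a countable family of linear-fractional functions, which contains the urn allocation but not the usual optimal allocations.

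*Key words and phrases.* Response-adaptive designs, ERADE, drop-the-loser rule, finite memory, Fisher information, Bhattacharyya bound.

**1. Introduction.** A response-adaptive design steers the proportion of patients on each treatment toward a target that depends on unknown parameters. For a given target, variability of the allocation costs power [Hu and Rosenberger (2003)], and this variability has a Cramér–Rao lower bound [Hu, Rosenberger and Zhang (2006)]. Hu, Zhang and He (2009) introduced the efficient randomized-adaptive design (ERADE), which attains the bound for any smooth target. Efficient designs for several treatments have since been given by Alkhnefr, Hu and Zhai (2025), Yagouti, Degenne and Kaufmann (2026) and Zhang (2026). All these designs track an estimate of the target computed from every earlier response.

Hu, Zhang and He noted one earlier efficient randomized procedure, the drop-the-loser (DL) rule of Ivanova (2003), whose target is the urn allocation. The DL rule estimates nothing, and its urn returns again and again to the same composition. Zhang et al. (2011, Theorem 2.3) extended its efficiency to a class of immigrated urns with constant immigration rates and linear adding rules. Zhang (2006) asked whether an urn model can be efficient for an arbitrary target.

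In this paper, we ask why the DL rule can afford to forget, and how much a design for another target has to remember. To our knowledge, no converse to the result of Zhang et al. (2011) is available, and no lower bound on allocation variability takes memory into account.

We measure memory by the Fisher information in the state of the design, in units of patients. For two treatments, exponential family responses and a smooth target, the answer is governed by a curvature $\kappa$ of the target. In a long trial with large memory $m$, the Cramér–Rao bound $\sigma^2$ on the normalized mean squared error is replaced by

$$\sigma^2+\frac{\kappa^2}{4m}+o(1/m).$$

This is a lower bound after averaging over the parameter, and it is attained uniformly on compact sets. The curvature vanishes identically only for certain linear-fractional targets, of which the urn allocation is one. It is positive for all five optimal allocations considered by Hu, Zhang and He. For those targets, efficiency in mean square requires unbounded memory, but arbitrarily slow growth is enough.

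Inference with finitely many memory states goes back to Robbins (1956), Hellman and Cover (1970) and Leighton and Rivest (1986); see also Jain and Tyagi (2018). In the testing and estimation problems of that literature, the answer is read from the state. An allocation count accumulates outside the state, so those bounds do not apply to it. Our lower bound starts from the idea of Bhattacharyya (1946) of using the second derivative of the likelihood. The new step is that, in this derivative, the score of the past can be replaced by the score of the state. Bias is handled by integration by parts, as in second-order minimax theory [Levit (1980)].

The paper is organized as follows. Section 2 defines memory and states the results. Section 3 constructs a design that attains the bound. Section 4 gives numerical values, and Section 5 contains concluding remarks. Proofs are in the Appendix.

**2. Designs with limited memory.** We begin with a description of a design that makes its memory explicit.

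*General framework.* Patients arrive one at a time and respond immediately. Let $X_{t,k}=1$ if patient $t$ receives treatment $k$, and $X_{t,k}=0$ otherwise ($k=1,2$). Put $N_{n,k}=\sum_{t\le n}X_{t,k}$. The response of patient $t$ to treatment $k$ is $\xi_{t,k}\in\mathbb R^d$. Responses are i.i.d. across patients, and $\xi_{t,k}$ is observed only if $X_{t,k}=1$.

CONDITION A. The response $\xi_{t,k}$ is the natural sufficient statistic of a regular minimal exponential family, with mean $\theta_k$, density $f_k(\cdot\,;\theta_k)$ and covariance matrix $V_k$.

CONDITION B. The parameter $\Theta=(\theta_1,\theta_2)$ ranges over $O=O_1\times O_2$, where $O_k$ is open and convex. The target $\rho:O\to(0,1)$ is infinitely differentiable.

Write $v_1=\rho(\Theta)$, $v_2=1-\rho(\Theta)$ and

$$V=\operatorname{diag}(V_1/v_1,V_2/v_2),\qquad \sigma^2=\nabla\rho'V\nabla\rho,\qquad R_n=n^{-1}\mathsf E(N_{n,1}-n\rho)^2 .$$

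Thus $V^{-1}$ is the information per patient in a trial that is on target, $\sigma^2$ is the Cramér–Rao bound, and $R_n$ is the normalized mean squared error of the allocation.

A design keeps a *state* $Z_t$ in a standard Borel space, with $Z_0$ fixed. Patient $t$ receives treatment 1 with probability $p_t(Z_{t-1})$. The state $Z_t$ is then computed, possibly with fresh randomization, from $Z_{t-1}$ and the assignment and response of patient $t$. These rules may depend on $t$ and $n$, but not on $\Theta$. Every design has this form, since $Z_t$ may be the entire history.

The scores of patient $t$, of the first $t$ patients and of the state are

$$u_t=\big(X_{t,k}V_k^{-1}(\xi_{t,k}-\theta_k)\big)_{k=1,2},\qquad U_t=\sum_{i\le t}u_i,\qquad s_t=\mathsf E[U_t\mid Z_t].$$

The Fisher information in the state is $\mathsf E s_ts_t'$.

DEFINITION. A design for $n$ patients has *memory at most $m$* at $\Theta$ if, in the order of symmetric matrices,

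$$\frac1{nv_k}\sum_{t=1}^n\mathsf E[X_{t,k}\,s_{t-1}s_{t-1}']\le mV^{-1},\qquad k=1,2. \tag{2.1}$$

In words, the state used to assign a patient to either treatment is worth, on average, at most $m$ patients. If the time average of $\mathsf Es_{t-1}s_{t-1}'$ is at most $m'V^{-1}$, then (2.1) holds with $m=m'/\min(v_1,v_2)$.

EXAMPLE 1 (*Some familiar designs*). The state of the ERADE contains the sufficient statistics. Hence $s_t=U_t$, and its memory is of order $n$. The play-the-winner rule of Zelen (1969) has two states and bounded memory. A design that erases its state after every $L$ patients, as when centers of size $L$ randomize separately, has memory at most $L/\min(v_1,v_2)^2$.

*Curvature of a target.* Let $\nabla_k$ be the gradient in $\theta_k$, and define

$$\gamma=\Big(\frac{\nabla_1\rho}{v_1},-\frac{\nabla_2\rho}{v_2}\Big),\qquad H=\nabla^2\rho-\nabla\rho\,\gamma'-\gamma\nabla\rho',\qquad \kappa^2=\operatorname{tr}(HVHV). \tag{2.2}$$

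In terms of $\lambda=\log\{\rho/(1-\rho)\}$, direct differentiation gives

$$H=v_1v_2\big\{\nabla^2\lambda+\operatorname{diag}(-\nabla_1\lambda\nabla_1\lambda',\ \nabla_2\lambda\nabla_2\lambda')\big\}.$$

The off-diagonal block vanishes on $O$ exactly when $\lambda$ is additive in $\theta_1$ and $\theta_2$. In that case there are positive functions $a$ and $b$ with

$$\rho=\frac{b(\theta_2)}{a(\theta_1)+b(\theta_2)},\qquad H=v_1v_2\operatorname{diag}\Big(-\frac{\nabla^2a}{a},\frac{\nabla^2b}{b}\Big). \tag{2.3}$$

Therefore $\kappa^2\equiv0$ on $O$ if and only if $\rho$ has the form (2.3) with $a$ and $b$ affine.

We now state the lower bound. A *weight* is a function $w=w_0^4$, where $w_0$ is infinitely differentiable with compact support in $O$.

THEOREM 2.1. *Assume Conditions A and B, and let $w$ be a weight. There are constants $c_0\ge 0$ and $C$, depending only on $w$, $\rho$ and the response families, with the following property. For all $n\ge1$ and $m\ge1$, every design with memory at most $m$ on the support of $w$ satisfies*

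$$\int (R_n-\sigma^2)\,w\,d\Theta\ \ge\ \frac1{4m+c_0}\int\kappa^2w\,d\Theta-\frac Cn . \tag{2.4}$$

*For binary responses, $c_0=0$.*

The design need not be unbiased, ergodic or time homogeneous. The next theorem shows that the leading term is exact.

THEOREM 2.2. *Assume Conditions A and B. Let $\mathcal K\subset O$ be compact and let $\varepsilon>0$. For every sufficiently large $m$ there is an $n_0$ such that, for each $n\ge n_0$, some design has memory at most $m$ on $\mathcal K$ and satisfies*

$$R_n\le\sigma^2+\frac{\kappa^2+\varepsilon}{4m}\qquad\text{on }\mathcal K. \tag{2.5}$$

*Its allocation probabilities lie in $[\delta,1-\delta]$, where $\delta>0$ depends only on $\rho$ and $\mathcal K$.*

Let $\mathcal R_n(m)$ be the infimum of the left side of (2.4) over designs with memory at most $m$ on the support of $w$. The two theorems give the following corollary. For its last assertion, let the $m$ in Theorem 2.2 increase slowly enough with $n$.

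COROLLARY 2.1. *Under Conditions A and B,*

$$\lim_{m\to\infty}4m\liminf_{n\to\infty}\mathcal R_n(m)=\lim_{m\to\infty}4m\limsup_{n\to\infty}\mathcal R_n(m)=\int\kappa^2w\,d\Theta .$$

*If this integral is positive and $m_n\ge1$, then $\mathcal R_n(m_n)\to0$ if and only if $m_n\to\infty$.*

*Stationary designs.* For designs like the DL rule there is a pointwise result in terms of the limiting distribution. Let the responses be binary, with $\theta_k=P_k=1-Q_k$, and let $O$ be an open rectangle in $(0,1)^2$. Call a design *stationary* if it has countably many states, its rules do not depend on $t$ or $n$, and the first return time $\nu$ to $Z_0$ has $\mathsf E\nu^2$ locally bounded on $O$. Then

$$N_{n,1}/n\to\rho(\Theta):=\mathsf EN_{\nu,1}/\mathsf E\nu\qquad\text{a.s.}$$

The play-the-winner rule and Efron's (1971) biased coin are stationary. So is the DL rule: its urn size has increments with geometric tails, and has negative drift when it is large.

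THEOREM 2.3. *Let the responses be binary.*

(i) *For a stationary design with $0<\rho<1$, the function $\rho$ is continuously differentiable and*

$$\sqrt n\,(N_{n,1}/n-\rho)\xrightarrow{D}\mathrm N(0,\sigma^2+\Delta).$$

*Either $\Delta>0$ at every point of $O$, or $\Delta=0$ at every point of $O$.*

(ii) *A target $\rho:O\to(0,1)$ is the limit of a stationary design with $\Delta=0$ if and only if*

$$\rho=\frac{b_1P_2+b_0Q_2}{(a_1P_1+a_0Q_1)+(b_1P_2+b_0Q_2)} \tag{2.6}$$

*for some integers $a_0,a_1,b_0,b_1$ that make both terms of the denominator positive on $O$.*

REMARK 2.1. The new assertions are the dichotomy in (i) and the necessity in (ii). Sufficiency is close to Theorem 2.3 of Zhang et al. (2011). Necessity is an analogue of DeGroot's (1959) characterization of efficient binomial sampling plans. It answers the question of Zhang (2006) negatively for stationary urns. It does not cover urns that grow without bound.

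EXAMPLE 2 (*Binary response*). The urn allocation $Q_2/(Q_1+Q_2)$ is (2.6) with $a_0=b_0=1$ and $a_1=b_1=0$. The reason that it needs so little memory can be seen in the ERADE itself. With raw failure proportions as estimates, the sample allocation exceeds the estimated target exactly when treatment 1 has had more failures than treatment 2. One integer counter therefore decides the comparison.

For the optimal allocation $\sqrt{P_1}/(\sqrt{P_1}+\sqrt{P_2})$, (2.3) gives

$$\kappa^2=\frac9{16}\Big(\frac{v_2^2Q_1^2}{P_1^2}+\frac{v_1^2Q_2^2}{P_2^2}\Big). \tag{2.7}$$

For the Neyman allocation $\sqrt{P_1Q_1}/(\sqrt{P_1Q_1}+\sqrt{P_2Q_2})$, it gives

$$\kappa^2=v_2^2\Big(\frac3{4P_1Q_1}-2\Big)^2+v_1^2\Big(\frac3{4P_2Q_2}-2\Big)^2. \tag{2.8}$$

Both are positive everywhere. A stationary design with either of these targets on $O$ is efficient at no point of $O$.

EXAMPLE 3 (*Gaussian response*). For $\mathrm N(\mu_k,\tau_k^2)$ outcomes, $\theta_k=(\mu_k,\mu_k^2+\tau_k^2)$. The target $\tau_1^{2c}/(\tau_1^{2c}+\tau_2^{2c})$ has

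$$\kappa^2=4c^2\{1+(1+c)^2\}(v_1^2+v_2^2).$$

This covers the Neyman allocation ($c=1/2$) and the $D_A$-optimal allocation ($c=2/3$). The target $\tau_1\sqrt{\mu_2}/(\tau_1\sqrt{\mu_2}+\tau_2\sqrt{\mu_1})$, with positive means, also has $\kappa^2>0$. Indeed, $a=\sqrt{\mu_1}/\tau_1$ has a positive second derivative in the second coordinate of $\theta_1$.

**3. A design that attains the bound.** The design works in blocks of $L\approx2m$ patients and forgets the responses at the end of each block. Its average memory is then about $L/2$, and each block costs the Bhattacharyya term $\kappa^2/2$.

Two further devices are needed. The allocation error left at the end of a block is too large to discard, so it is carried forward in a counter. The counter is made to oscillate widely, which hides almost all of its information. In addition, the blocks have a small bias that would dominate as $n\to\infty$. A short final part of the trial removes it.

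*Notation.* The *record* of patient $t$ is $(X_{t,1},X_{t,1}\xi_{t,1},X_{t,2},X_{t,2}\xi_{t,2})$. Under parameter $y$ and allocation probability $p$, its mean is

$$\mu(y,p)=(p,\ py_1,\ 1-p,\ (1-p)y_2).$$

We fix the following smooth auxiliary functions.

- Let $\mathcal K_1\subset O$ be a compact neighborhood of $\mathcal K$. Let $0\le\chi\le1$ equal 1 near $\mathcal K_1$ and have compact support $\mathcal K_2\subset O$.
- Modify $\rho$ outside a neighborhood of $\mathcal K_2$ so that it is defined on $\mathbb R^{2d}$, is constant outside a compact set, and satisfies $4\delta\le\rho\le1-4\delta$ for some $\delta>0$.
- Let $\psi:\mathbb R\to[\delta,1-\delta]$ have bounded derivatives and equal the identity on $[2\delta,1-2\delta]$.
- Let $\vartheta$ have compact support and equal $(n_1,S_1,n_2,S_2)\mapsto(S_1/n_1,S_2/n_2)$ near $\mu(\mathcal K_2\times[\delta,1-\delta])$. There it converts an average of records into the two sample means.

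For a large integer $q$, put

$$M=q^{40},\qquad L=qM,\qquad G=q^{1/4}\sqrt M .$$

The exponent 40 is chosen only for convenience in the proof.

*One block.* A block has a sign, $+$ or $-$, and aims to miss the estimated target by $\pm G$ patients. It has three stages, of sizes $M$, $(q-2)M$ and $M$. Let $x^{(i)}$ be the average of all records in stages $1,\dots,i$, and let $x^{(i)}_1$ be its first coordinate. Within a stage, patients are assigned independently. The probabilities of treatment 1 in the three stages are

$$\frac12,\qquad \psi\Big(\frac{(q-1)\rho(\vartheta(x^{(1)}))-1/2}{q-2}\Big),\qquad \psi\Big(q\rho(\vartheta(x^{(2)}))-(q-1)x^{(2)}_1\pm\frac GM\Big). \tag{3.1}$$

Let $K$ be the number of patients in the block who receive treatment 1, and let $\widehat\Theta=\vartheta(x^{(3)})$. For each sign define

$$\mathcal Tf(y)=\chi(y)\{f(y)-\mathsf E_y^\pm f(\widehat\Theta)\},\qquad g=\rho+\mathcal T\rho ,$$

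with $\mathcal Tf=0$ outside $\mathcal K_2$. Then $g(\widehat\Theta)$ is the bootstrap bias-corrected estimate of the target [cf. Hall and Martin (1988)].

Truncate $\pm\{K-Lg(\widehat\Theta)\}$ to the interval $[G/2,2G]$ and multiply by $L$. Round the result at random to an adjacent integer, preserving its mean. Finally, add an independent uniform variable on $\{-1,0,1\}$. Call the resulting positive integer $\zeta$.

*The whole trial.* An integer counter $D$ starts at 0. If $D\le0$, run a $+$ block and add its $\zeta$ to $D$. If $D>0$, run a $-$ block and subtract its $\zeta$ from $D$. Within a block, the state consists of $D$ and the sums of the records so far in each stage. Between blocks, it consists of $D$ alone.

Run $B=\lfloor n\{1-(qL)^{-1}\}/L\rfloor$ blocks and then erase the state. Assign the remaining $n-BL$ patients by the design of Lemma A.2, with the slightly perturbed target (A.14).

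**4. Numerical values and the UK ECMO trial.** To first order in $1/m$, forgetting multiplies the Cramér–Rao bound by $1+m_*/m$, where $m_*=\kappa^2/(4\sigma^2)$. Table 1 gives values computed from (2.7) and (2.8). Its last row uses the success rates of the UK ECMO trial, as in Hu, Zhang and He (2009).

TABLE 1. *The Cramér–Rao bound, the squared curvature and $m_*$ for two optimal targets*

| $P_1,P_2$ | Square root: $\sigma^2$ | $\kappa^2$ | $m_*$ | Neyman: $\sigma^2$ | $\kappa^2$ | $m_*$ |
|---|---|---|---|---|---|---|
| 0.9, 0.7 | 0.017 | 0.031 | 0.44 | 0.275 | 15.04 | 13.7 |
| 0.5, 0.5 | 0.063 | 0.281 | 1.13 | 0 | 0.50 | $\infty$ |
| 0.2, 0.2 | 0.250 | 4.500 | 4.50 | 0.141 | 3.61 | 6.4 |
| 65/93, 38/92 | 0.061 | 0.383 | 1.57 | 0.028 | 0.93 | 8.3 |

At the ECMO rates, this first-order formula gives a 5 percent excess at a memory of about 30 patients for the square root allocation, and about 170 for the Neyman allocation. For the urn allocation, two states give no asymptotic excess at all.

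**5. Concluding remarks.** The efficiency of the DL rule depends on its target having zero curvature. For a curved target, every design with bounded memory loses efficiency in mean square, and Corollary 2.1 gives the smallest loss for large memory. The ERADE remembers much more than first-order efficiency requires.

Theorems 2.1 and 2.2 concern mean squared error, whereas Theorem 2.3 concerns the variance of the limiting distribution. Theorem 2.1 holds for all $n$ and $m$, but we have proved sharpness only when $n\to\infty$ before $m\to\infty$. The design of Section 3 serves to identify the constant and is not proposed for practical use. It would be useful to know whether a simple discounted version of the ERADE, with a bias correction, attains the same constant. Extensions to several treatments and to covariates also remain to be studied.

## APPENDIX: PROOFS

Let $c_t$ be the sum of the first $t$ records, and let $\mathcal F_t$ be generated by the assignments, observed responses and states up to time $t$. Put

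$$I_1=\operatorname{diag}(V_1^{-1},0),\qquad I_2=\operatorname{diag}(0,V_2^{-1}).$$

Then $v_1I_1+v_2I_2=V^{-1}$ and $\mathsf EU_tU_t'=\sum_k\mathsf EN_{t,k}\,I_k$. With $\omega=\nabla\rho'V\gamma$, it follows that

$$\mathsf E(\nabla\rho'VU_t)^2=t\sigma^2+\omega(\mathsf EN_{t,1}-t\rho). \tag{A.1}$$

For fixed $\Theta$, define the linear functional

$$\ell_\Theta(n_1,S_1,n_2,S_2)=n_1-(n_1+n_2)\rho-\sum_{k=1}^2\frac{\nabla_k\rho'(S_k-n_k\theta_k)}{v_k},$$

and put $W_t=\ell_\Theta(c_t)=N_{t,1}-t\rho-\nabla\rho'VU_t$. Substitution gives, with $h=y-\Theta$,

$$\ell_\Theta(\mu(y,p))=\phi(y)+\{p-\rho(y)\}(1-\gamma'h), \tag{A.2}$$

where $\phi(y)=\{\rho(y)-\rho(\Theta)\}(1-\gamma'h)-\nabla\rho(\Theta)'h$. At $y=\Theta$ we have $\phi=0$, $\nabla\phi=0$ and, under Condition B, $\nabla^2\phi=H$.

PROOF OF THEOREM 2.1. Fix $\Theta$ in the support of $w$. Let

$$\beta(y)=\mathsf E_yN_{n,1}-n\rho(y),\qquad F(y)=\mathsf E_y\ell_\Theta(c_n).$$

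Since $\mathsf E_yc_n=n\mu(y,\mathsf E_yN_{n,1}/n)$, (A.2) gives $F(y)=n\phi(y)+\beta(y)(1-\gamma'h)$. At $y=\Theta$, therefore,

$$F=\beta,\qquad\nabla F=\nabla\beta-\beta\gamma,\qquad\nabla^2F=nH+\nabla^2\beta-\nabla\beta\,\gamma'-\gamma\nabla\beta'. \tag{A.3}$$

The rules of the design do not involve the parameter. Hence the likelihood ratio of the history is

$$\prod_{t,k}\{f_k(\xi_{t,k};y_k)/f_k(\xi_{t,k};\theta_k)\}^{X_{t,k}}.$$

Condition A permits differentiation under the expectation, and we obtain

$$\nabla F=\mathsf E[W_nU_n],\qquad\nabla^2F=\sum_{t=1}^n\mathsf E\big[W_n(U_{t-1}u_t'+u_tU_{t-1}'+\Psi_t)\big]. \tag{A.4}$$

Here $\Psi_t$ is block diagonal, with blocks $X_{t,k}(\nabla_k^2f_k/f_k)(\xi_{t,k};\theta_k)$. By (A.1), (A.3) and the first identity in (A.4),

$$nR_n=n\sigma^2+\mathsf EW_n^2+2\nabla\rho'V\nabla\beta-\omega\beta. \tag{A.5}$$

We now use the state. Since $\mathsf E[u_t\mid\mathcal F_{t-1}]=0$,

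$$\mathsf E[W_nu_t\mid\mathcal F_{t-1}]=\mathsf E[(W_n-W_{t-1})u_t\mid\mathcal F_{t-1}].$$

The variable $(W_n-W_{t-1})u_t$ is a function of records $t,\dots,n$. Their conditional law given $\mathcal F_{t-1}$ depends only on $Z_{t-1}$. Hence this conditional expectation is a function of $Z_{t-1}$, and $U_{t-1}$ may be replaced by $s_{t-1}$ in (A.4).

Put $A=VHV$ and

$$\Gamma=\sum_{t=1}^n\{2s_{t-1}'Au_t+\operatorname{tr}(A\Psi_t)\}.$$

We have shown that

$$\mathsf E[W_n\Gamma]=\operatorname{tr}(A\nabla^2F)=n\kappa^2+\operatorname{tr}(A\nabla^2\beta)-2\gamma'A\nabla\beta. \tag{A.6}$$

Differentiate twice the identities stating that $f_k(\cdot\,;y_k)$ has mass 1 and mean $y_k$. This shows that, given $\mathcal F_{t-1}$ and the $t$th assignment, $\Psi_t$ has mean zero and is uncorrelated with $u_t$. Thus $\Gamma$ is a sum of martingale differences, and

$$\mathsf E\Gamma^2=4\sum_{k=1}^2\operatorname{tr}\Big(AI_kA\sum_t\mathsf E[X_{t,k}s_{t-1}s_{t-1}']\Big)+\sum_t\mathsf E\{\operatorname{tr}(A\Psi_t)\}^2 .$$

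By (2.1), the first term is at most $4nm\operatorname{tr}(AV^{-1}AV^{-1})=4nm\kappa^2$. By the Cauchy–Schwarz inequality for the Frobenius norm, the second is at most $nc_0\kappa^2$, where

$$c_0=\max_{\operatorname{supp}w}\ \max_k\ v_k^{-2}\,\mathsf E\big\|V_k^{1/2}(\nabla_k^2f_k/f_k)V_k^{1/2}\big\|_{\mathrm F}^2 .$$

For binary responses $f_k$ is affine in $\theta_k$, so $c_0=0$.

Let $\eta=1/(4m+c_0)$. Since $\mathsf EW_n=\beta$ and $\mathsf E\Gamma=0$, expanding $\mathsf E(W_n-\beta-\eta\Gamma)^2\ge0$ yields

$$\mathsf EW_n^2\ge\beta^2+2\eta\,\mathsf E[W_n\Gamma]-\eta n\kappa^2 .$$

Together with (A.5) and (A.6), this gives

$$n(R_n-\sigma^2)\ge\eta n\kappa^2+\beta^2+\mathcal L\beta,$$

where

$$\mathcal L\beta=2\eta\operatorname{tr}(A\nabla^2\beta)+(2V\nabla\rho-4\eta A\gamma)'\nabla\beta-\omega\beta .$$

The coefficients of $\mathcal L$ are smooth and do not depend on the design, and $\eta\le1/4$. Since $w=w_0^4$, the formal adjoint satisfies $|\mathcal L^*w|\le2C_1w_0^2$, with $C_1$ independent of $m$ and $n$. Integration by parts now gives

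$$\int(\beta^2+\mathcal L\beta)w\ge\int(w_0^4\beta^2-2C_1w_0^2|\beta|)\ge-C_1^2\operatorname{vol}(\operatorname{supp}w).$$

This proves (2.4). □

For Theorem 2.2 we need two lemmas. We use the notation of Section 3, and write $\|f\|_j$ for the largest supremum norm of the derivatives of $f$ of order at most $j$.

LEMMA A.1. *Let $\bar c$ be the average of $N$ independent records, with parameter $\Theta$ and allocation probability $p$. Let $f(x,z)$ be smooth, where $z$ is an auxiliary Euclidean variable, and put*

$$F(\Theta,p,z)=\mathsf Ef(\bar c,z)-f(\mu(\Theta,p),z).$$

*For $(\Theta,p)\in\mathcal K_2\times[\delta,1-\delta]$,*

$$\|F\|_j\le C_j\min\{\|f\|_j,\ \|f\|_{j+2}/N\}.$$

*The norms may be taken over any fixed range of $z$.*

PROOF. Derivatives in $z$ pass to $f$, so we may omit $z$. Write $y=(\Theta,p)$ and fix $y_0$. For $r=j$ or $r=j+2$, let $f_0$ be the Taylor polynomial of $f$ at $\mu(y_0)$ of degree $r-1$, with $f_0=0$ if $r=0$.

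Each central moment of $\bar c$ of order at least two is a polynomial in $1/N$ without constant term, whose coefficients are smooth in $y$. So the contribution of $f_0$ to a derivative of $F$ at $y_0$ is $O(\|f\|_r/N)$.

A derivative of order $i\le j$ of the likelihood ratio at $y_0$ is a sum of products of derivatives of the log likelihood. In every moment norm, first derivatives of the log likelihood are $O(\sqrt N)$ and higher derivatives are $O(N)$. Hence this derivative of the likelihood ratio has $L^2$ norm $O(N^{i/2})$. Since $|f(x)-f_0(x)|\le C\|f\|_r|x-\mu(y_0)|^r$, the corresponding derivative of $\mathsf E_y(f-f_0)(\bar c)$ is $O(\|f\|_rN^{(i-r)/2})$.

Finally, the derivatives of order $i\le j$ of $(f-f_0)(\mu(y))$ at $y_0$ vanish if $r=j+2$, and are $O(\|f\|_j)$ if $r=j$. The two choices of $r$ give the two bounds. □

The next lemma attains any smooth target with bounded memory and bounded $R_n$, without regard to efficiency. Its telescoping construction follows an idea used for Bernoulli factories [Nacu and Peres (2005)] and unbiased simulation [Rhee and Glynn (2015)].

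LEMMA A.2. *Let $r:\mathbb R^{2d}\to[3\delta,1-3\delta]$ be smooth, with $\|r-1/2\|_4\le C_1$. For every $n$ there is a design, with allocation probabilities in $[\delta,1-\delta]$, such that on $\mathcal K$*

$$\mathsf E\{N_{n,1}-nr(\Theta)\}^2\le C_2n,\qquad\sum_{t<n}\mathsf E|s_t|^2\le C_2n .$$

*The constant $C_2$ does not depend on $n$, and depends on $r$ only through $C_1$.*

PROOF. Let $\mathcal T_Nf=\chi\{f-\mathsf Ef(\vartheta(\bar c))\}$, where $\bar c$ is based on $N$ patients assigned by a fair coin. By Lemma A.1, for some $C\ge1$ and all $j\le4$,

$$\|\mathcal T_Nf\|_j\le C\min\{\|f\|_j,\|f\|_{j+2}/N\}.$$

Choose an integer $J\ge2C^2$ and put $M_l=M_0J^l$. Define

$$h_0=r-1/2,\qquad g_l=h_l+\mathcal T_{M_l}h_l,\qquad h_{l+1}=\mathcal T_{M_l}^2h_l .$$

For a sample of size $M_l$, we have $\mathsf Eg_l(\vartheta(\bar c))=h_l-h_{l+1}$ on $\mathcal K$. Moreover,

$$\|h_l\|_4\le C^{2l}C_1,\qquad\|h_{l+1}\|_0\le C^{2l+2}C_1M_l^{-2},\qquad\|g_l\|_0\le3\|h_l\|_0 .$$

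Put $e_0=1/2-\delta$, and $e_l=2^{-l}/M_l$ for $l\ge1$. If the integer $M_0$ is large enough, depending on $C_1$, then

$$\|g_0\|_0\le\tfrac12-2\delta,\qquad\|g_l\|_0\le e_l/2\quad(l\ge1),\qquad\sum_{l\ge1}e_l\le\delta/2 .$$

Let $c=\lceil1/\delta\rceil$. A *round of level $l$* first assigns $M_l$ patients by a fair coin and computes $\bar c$. It then assigns $cM_l$ patients independently to treatment 1 with probability

$$\frac12+\frac{g_l(\vartheta(\bar c))}{2e_l}\in[\delta,1-\delta],$$

ignoring their records. The state is erased at the end of the round.

Run $n_l=\lfloor2ne_l/(cM_l)\rfloor$ rounds of level $l$, for each $l$. These use at most $n(1-\delta)(1+1/c)\le n$ patients. Assign the rest by a fair coin, storing nothing.

In a round of level $l$, the expected number on treatment 1 exceeds half the size of the round by $cM_l(h_l-h_{l+1})/(2e_l)$. This is at most $cM_l$ in absolute value. If the numbers $n_l$ were not rounded down, the total excess would be $nh_0$. Hence

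$$|\mathsf EN_{n,1}-nr|\le\sum_l\min(cM_l,2ne_l)\le\sum_l(2cne_lM_l)^{1/2}=O(\sqrt n).$$

The rounds are independent, and during a round of level $l$ the state has $\mathsf E|s_t|^2=O(M_l)$. So both $\operatorname{Var}N_{n,1}$ and $\sum_t\mathsf E|s_t|^2$ are

$$O\Big(n+\sum_ln_lM_l^2\Big)=O\Big(n+n\sum_le_lM_l\Big)=O(n).\qquad\square$$

PROOF OF THEOREM 2.2. We analyze the design of Section 3. Order symbols refer to $q\to\infty$ and are uniform in $\Theta\in\mathcal K_1$. Write $Y=O_*(a)$ if $\mathsf E|Y|^j=O(a^j)$ for every $j$. Call an event *negligible* if its probability is $O(q^{-j})$ for every $j$. All block variables below have moments bounded by powers of $q$, so negligible events do not affect the moment estimates. Let $U$ denote the score of one block.

*Step 1: The allocation in a block.* Replace the average record of each stage, successively, by its conditional mean. For large $q$, (3.1) then gives $x^{(2)}=\mu(\Theta,\rho)$ and $x^{(3)}=\mu(\Theta,\rho\pm G/L)$.

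Apply Lemma A.1 to the third, second and first stages in turn, with $\Theta$ and the averages of the earlier stages as auxiliary variables. Use the second bound of the lemma for the leading term at each stage, and the first bound to carry earlier remainders through. The second probability in (3.1) has bounded derivatives, and the derivatives of order $i$ of the third are $O(q^i)$. We obtain, on $\mathcal K_2$,

$$\big\|\mathsf E^\pm f(x^{(3)})-f(\mu(\Theta,\rho\pm G/L))\big\|_j\le C_jq^{j+2}\|f\|_{j+2}/M .$$

In particular, $\|\mathcal Tf\|_j\le C_j'q^{j+2}\|f\|_{j+2}/M$, and

$$L\|\mathcal T\rho\|_1=O(q^4),\qquad L\|\mathcal T^2\rho\|_4=O(q^{-25}),\qquad\|\mathsf E^\pm K-L\rho\mp G\|_4=O(q^7). \tag{A.7}$$

The averages $x^{(1)}$ and $x^{(2)}$ differ from their deterministic versions by $O_*(M^{-1/2})$. So the two arguments of $\psi$ in (3.1) are $\rho+O_*(1/q)$. Outside a negligible event, $\psi$ acts as the identity and $\vartheta$ returns the sample means.

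Put $\widetilde\Theta=\vartheta(x^{(2)})$. Martingale moment bounds show that $\widetilde\Theta-\Theta$ and $\widehat\Theta-\Theta$ are $O_*(L^{-1/2})$. The third stage has $M$ patients, so

$$L(\widehat\Theta-\widetilde\Theta)=O_*(\sqrt M+ML^{-1/2})=O_*(\sqrt M).$$

By (3.1), $K=L\rho(\widetilde\Theta)\pm G+O_*(\sqrt M)$. Using also (A.7), we get

$$K-L\rho(\widehat\Theta)=\pm G+O_*(\sqrt M),\qquad\zeta=LG+O_*(L\sqrt M). \tag{A.8}$$

Since $G/\sqrt M=q^{1/4}$, the truncation in the definition of $\zeta$ acts only on a negligible event.

*Step 2: Bias and variance of a block.* Let $T=K\mp\zeta/L$ and $\beta^\pm=\mathsf E^\pm T-L\rho$. The variable $T$ is the sum of $Lg(\widehat\Theta)$, a centered error of size at most $2/L$, and a truncation error.

On $\mathcal K_1$ we have $\mathsf E^\pm g(\widehat\Theta)=\rho-\mathcal T^2\rho$. The mean of the truncation error and its derivatives of order at most four are $O(q^{-j})$ for every $j$. This follows from the Cauchy–Schwarz inequality, because derivatives of the likelihood ratio have second moments bounded by powers of $L$. By (A.7), with norms taken on $\mathcal K_1$,

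$$\|\beta^\pm\|_4=O(q^{-25}),\qquad\|\mathsf E^\pm\zeta/(LG)-1\|_4=o(1). \tag{A.9}$$

Put $h=\widehat\Theta-\Theta$ and

$$Y=T-L\rho-\nabla\rho'VU=\ell_\Theta(Lx^{(3)})-(K-T).$$

Outside a negligible event, $x^{(3)}=\mu(\widehat\Theta,K/L)$, and (A.2) gives

$$Y=L\phi(\widehat\Theta)-\{K-L\rho(\widehat\Theta)\}\gamma'h+L\mathcal T\rho(\widehat\Theta)+O(1/L).$$

By (A.7), (A.8) and $G/\sqrt L=q^{-1/4}$,

$$Y=\tfrac12Lh'Hh+L\mathcal T\rho(\Theta)+O_*(q^{-1/4}).$$

Given the first stage, the records of the second stage are i.i.d., with allocation probability tending to $\rho$. The other two stages contribute $O_*(\sqrt M)$ to $U$. The central limit theorem therefore gives $\sqrt Lh\to\mathrm N(0,V)$ along any convergent sequence of parameters, and all moments converge. Since $\mathsf E^\pm Y=\beta^\pm\to0$, it follows that $\mathsf E^\pm Y^2\to\kappa^2/2$ uniformly.

Expand $\mathsf E^\pm Y^2$, using (A.1) and $\mathsf E^\pm[(T-L\rho)U]=L\nabla\rho+\nabla\beta^\pm$. The result is

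$$\operatorname{Var}^\pm T=L\sigma^2+\kappa^2/2-\omega(\mathsf E^\pm K-L\rho)+o(1). \tag{A.10}$$

*Step 3: The law of the counter.* The value $D_j$ of the counter after $j$ blocks is a Markov chain on the integers of absolute value at most $2LG+2$. Its possible transitions do not depend on $\Theta$.

For each sign, $\zeta$ has three consecutive possible values. Call the middle one $z^\pm$. Steps of size $z^\pm$ bring the chain into $(-z^-,z^+]$ and keep it there. This interval is a complete set of residues modulo $z^++z^-$. Modulo that number, a block of either sign can add $z^+$ or $z^++1$ to the counter. Hence 0 can be reached from every state in the same fixed number of steps. The chain started at 0 is therefore irreducible and aperiodic.

Its stationary law has the residual-life form familiar from renewal theory. With $\bar\zeta=\mathsf E^+\zeta+\mathsf E^-\zeta$,

$$\pi(x)=\mathsf P^+(\zeta\ge x)/\bar\zeta,\qquad\pi(1-x)=\mathsf P^-(\zeta\ge x)/\bar\zeta,\qquad x\ge1. \tag{A.11}$$

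To check this, take independent variables $\zeta^+$ and $\zeta^-$ with the two laws. The mass arriving at $x\ge1$ in one step, multiplied by $\bar\zeta$, is

$$\mathsf P(\zeta^+\ge x,\ \zeta^->\zeta^+-x)+\mathsf P(\zeta^-\le\zeta^+-x)=\mathsf P(\zeta^+\ge x).$$

The other half is symmetric.

The stationary probabilities of the two signs are $\pi^\pm=\mathsf E^\mp\zeta/\bar\zeta$. Let $\bar\beta=\pi^+\beta^++\pi^-\beta^-$. By (A.9), $\|\bar\beta\|_4=O(q^{-25})$ on $\mathcal K_1$. Since $\pi^+\mathsf E^+\zeta=\pi^-\mathsf E^-\zeta$, the stationary average of $\mathsf E^\pm K-L\rho$ is $\bar\beta$. Thus (A.10) gives

$$\pi^+\operatorname{Var}^+T+\pi^-\operatorname{Var}^-T=L\sigma^2+\kappa^2/2+o(1). \tag{A.12}$$

*Step 4: The information in the counter.* Fix a sign. Let $F(x)=\mathsf P(\zeta\ge x)$, and let $\zeta_0$ be an integer median of $\zeta$. The gradient of $F(x)$ in $\Theta$ is

$$\nabla F(x)=\mathsf E[U;\zeta\ge x]=-\mathsf E[U;\zeta<x].$$

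Apply the Cauchy–Schwarz inequality to the first expression when $x>\zeta_0$. Apply it to the second when $x\le\zeta_0$, where $1-F(x)\le F(x)$. Summing over $x\ge1$ with $F(x)>0$ and using (A.8), we obtain

$$\sum_x\frac{|\nabla F(x)|^2}{F(x)}\le\mathsf E\big[|U|^2|\zeta-\zeta_0|\big]=O(L^2\sqrt M).$$

The normalization in (A.11) centers the logarithmic gradient, and so can only reduce its second moment. Since $\bar\zeta\sim2LG$,

$$\sum_x\frac{|\nabla\pi(x)|^2}{\pi(x)}=O(Lq^{-1/4}). \tag{A.13}$$

For fixed $q$, let $P$ be the transition matrix of the counter and $\Pi$ the limit of its powers. The matrix $P^j-\Pi=(P-\Pi)^j$ and its gradient tend to zero geometrically, uniformly on $\mathcal K$. So the trace of the Fisher information in $D_j$ converges uniformly to the left side of (A.13).

*Step 5: The mean squared error.* Let $B^+$ be the number of $+$ blocks, and let $T_j$ be the value of $T$ in block $j$. The number assigned to treatment 1 in the $B$ blocks is

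$$\sum_{j\le B}T_j+\frac{D_B}L=B(L\rho+\bar\beta)+\mathcal M_B+(\beta^+-\beta^-)(B^+-B\pi^+)+\frac{D_B}L,$$

where $\mathcal M_B$ is the martingale obtained by centering each $T_j$ given its sign. Let $E_1$ be the sum of the last three terms.

The process $D_B-\bar\zeta(B^+-B\pi^+)$ is also a martingale in $B$. Its increments and $D_B$ are $O(\bar\zeta)$. Hence

$$|\mathsf EB^+-B\pi^+|\le C,\qquad\mathsf E(B^+-B\pi^+)^2\le CB,$$

with $C$ independent of $q$ and $B$. For fixed $q$, therefore, $\mathsf EE_1$ is bounded in $B$, and $\mathsf E\mathcal M_B^2/B$ converges uniformly to the left side of (A.12). Since $q^{-25}\sqrt L\to0$, Minkowski's inequality yields

$$\mathsf EE_1^2\le B\{L\sigma^2+\kappa^2/2+o(1)\}$$

once $B$ is large enough, depending on $q$.

Let $n'=n-BL$, so that $B/n'\le q$ and $n'/n\to(qL)^{-1}$ as $n\to\infty$. Let $\chi_0$ be a fixed smooth function, supported in $\mathcal K_1$ and equal to 1 on $\mathcal K$. For the last $n'$ patients use the target

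$$r=\rho+\chi_0B\bar\beta/n'. \tag{A.14}$$

Then $\|r-\rho\|_4=O(q^{-24})$, so for large $q$ Lemma A.2 applies with $C_2$ independent of $q$ and $n$. On $\mathcal K$ we have $B(L\rho+\bar\beta)+n'r=n\rho$. Thus

$$N_{n,1}-n\rho=E_1+E_2,$$

where $E_2$ is independent of $E_1$ and $\mathsf EE_2^2\le C_2n'$. For fixed $q$, the cross term $2\,\mathsf EE_1\,\mathsf EE_2$ is $O(\sqrt n)$. We conclude that, for $n$ large enough depending on $q$,

$$R_n\le\sigma^2+\frac{\kappa^2+o(1)}{2L}\qquad\text{on }\mathcal K. \tag{A.15}$$

*Step 6: The memory.* Let $U^\circ_i$ be the score of the first $i$ patients of the current block. It is a function of the state. Given the counter, the block is independent of the earlier history. So the score of the state is $U_i^\circ$ plus the score of the counter.

After the first stage, the allocation probability is $\rho+O_*(1/q)$, and the first stage has only $L/q$ patients. Hence, if patient $t$ is the $(i+1)$th of a block,

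$$\mathsf E[X_{t,k}U_i^\circ U_i^{\circ\prime}]=v_k\,i\,V^{-1}+O(L/q).$$

By Step 4 and the Cauchy–Schwarz inequality, the terms that involve the score of the counter contribute $O(Lq^{-1/8})$ on average, for large $n$. The last $n'$ patients contribute at most $C_2n'$ in total. Averaging over $i=0,\dots,L-1$, we see that (2.1) holds on $\mathcal K$, for large $n$, with

$$m_q=(1+Cq^{-1/8})L/2$$

in place of $m$.

Given $m$, take the largest $q$ with $m_q\le m$. Since $L=q^{41}$, we have $L/(2m)\to1$ as $m\to\infty$. Now (2.5) follows from (A.15). □

PROOF OF THEOREM 2.3. The excursions from $Z_0$ are i.i.d. By the central limit theorem for recurrent chains [Chung (1967), Section I.16], $\sqrt n(N_{n,1}/n-\rho)$ is asymptotically normal with mean zero and variance $\mathsf E(N_{\nu,1}-\rho\nu)^2/\mathsf E\nu$.

Let $F$ be a coordinate of $c_\nu$, so that $|F|\le\nu$. For each $j$, $\mathsf E[F;\nu\le j]$ is a polynomial in $\Theta$, with gradient $\mathsf E[FU_\nu;\nu\le j]$. Burkholder's inequality gives $\mathsf E|U_\nu|^4\le C\,\mathsf E\nu^2$, locally uniformly in $\Theta$. By Hölder's inequality,

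$$\mathsf E[\nu|U_\nu|;\nu>j]\le(\mathsf E[\nu^{4/3};\nu>j])^{3/4}(\mathsf E|U_\nu|^4)^{1/4}\le C'j^{-1/2}\,\mathsf E\nu^2 .$$

The polynomials and their gradients therefore converge locally uniformly. Hence $\mathsf EF$ is continuously differentiable, with gradient $\mathsf E[FU_\nu]$, and $\rho$ is continuously differentiable.

Optional stopping gives

$$\mathsf E_yc_\nu=\mathsf E_y\nu\cdot\mu(y,\rho(y)),\qquad\mathsf EU_\nu U_\nu'=\mathsf E\nu\cdot V^{-1}.$$

By (A.2), $\mathsf E_y\ell_\Theta(c_\nu)=\phi(y)\,\mathsf E_y\nu$. Differentiating at $y=\Theta$ shows that $\mathsf E[W_\nu U_\nu]=0$. The asymptotic variance is thus $\sigma^2+\Delta$, where

$$\Delta=\mathsf E\,\ell_\Theta(c_\nu)^2/\mathsf E\nu .$$

Let $\mathcal E\subset\mathbb R^4$ be the linear span of the possible values of $c_\nu$. It does not depend on $\Theta$. It contains $\mu(y,\rho(y))$ for every $y\in O$, and hence also the two partial derivatives of this function. At $y=\Theta$, these three vectors are annihilated by $\ell_\Theta$. They are linearly independent, because the functionals $n_1+n_2$, $S_1-P_1n_1$ and $S_2-P_2n_2$ map them to the columns of $\operatorname{diag}(1,v_1,v_2)$.

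It follows that $\ker\ell_\Theta\subset\mathcal E$. So $\Delta(\Theta)=0$ if and only if $\dim\mathcal E=3$. This condition does not involve $\Theta$, which proves (i).

Suppose that $\dim\mathcal E=3$. Since $\mathcal E$ is spanned by integer vectors, it is the kernel of a functional

$$a_1S_1+a_0(n_1-S_1)-b_1S_2-b_0(n_2-S_2) \tag{A.16}$$

with integer coefficients. For every $\Theta$, this functional equals $c(\Theta)\ell_\Theta$ for some $c(\Theta)\ne0$. Evaluating it at $\mu(\Theta,1)$ and $\mu(\Theta,0)$ gives

$$a_1P_1+a_0Q_1=c(\Theta)(1-\rho),\qquad b_1P_2+b_0Q_2=c(\Theta)\rho .$$

Thus $c$ is continuous and has constant sign on $O$. Changing the signs of all four integers if necessary, we obtain (2.6).

Conversely, suppose that (2.6) holds, and let $c(\Theta)$ be its denominator. Take as the state an integer $D$, to which the value of (A.16) at each new record is added. Choose constants $0\le p'<p''\le1$ with $p'<\rho<p''$ on $O$. The choice $p'=0$, $p''=1$ is always available, and both can be taken in $(0,1)$ if $\rho$ is bounded away from 0 and 1. Assign treatment 1 with probability $p'$ if $D>0$, and with probability $p''$ otherwise.

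The increments of $D$ are bounded. Their mean is $c(\Theta)(p'-\rho)<0$ when $D>0$, and $c(\Theta)(p''-\rho)>0$ when $D\le0$. For small $\eta>0$, the function $e^{\eta|D|}$ therefore satisfies a geometric drift condition outside a finite set, locally uniformly in $\Theta$. In particular, some state is recurrent, and its closed communicating class does not depend on $\Theta$.

Start the design at that state. The return time then has an exponential moment, locally uniformly in $\Theta$, so the design is stationary. The functional (A.16) vanishes at $c_\nu$. Taking expectations shows that the limiting allocation is (2.6). Also $\dim\mathcal E=3$, so $\Delta=0$. □
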